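\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{remark}{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Pb}{\bar{P}}
\newcommand{\tq}{\tilde{Q}}

\begin{document}
\title{A Square-Root Law for Randomized Join-the-Shortest-Queue Routing in Large Systems with Continuously Distributed Server Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sending each job to the shortest of $d$ randomly sampled queues reduces the mean delay of a large system of identical servers from order $1/\eps$ to order $\log(1/\eps)$, where $\eps$ is the relative distance from the stability boundary. The logarithmic bound persists in the mean field of the two-choice scheme with finitely many server speeds. We show that it fails when the speeds are continuously distributed and their spread shrinks the stability region. We assume exponential job sizes, a speed density that is continuous and positive on a compact interval of positive speeds, and a unique nondegenerate bottleneck. We prove that the stationary mean delay of the $N$-server system is then asymptotic to an explicit constant times $\eps^{-1/2}$. For regularly spaced speeds this holds whenever $\eps\to0$ and $N^2\eps\to\infty$, and it is false when $N^2\eps\to0$. For independently drawn speeds it holds when $N^2\eps/\log^2N\to\infty$. The system separates into a slow phase, whose queues share a common length of order $\eps^{-1/2}$, and a fast phase with much shorter queues. This length is set by a vanishing fraction of marginal servers, whose limiting distribution we find in closed form. Finally, we show that in mean field equilibrium no symmetric rule that sees only the $d$ sampled queue lengths can improve on the order $\eps^{-1/2}$.
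\end{abstract}

\section{Introduction}

A dispatcher in a large server farm cannot inspect every server before it places a job. A standard alternative is the SQ($d$) scheme, which samples $d$ servers uniformly and chooses the one with the fewest jobs. For identical servers at load $1-\eps$, the mean sojourn time in the large system limit grows like $\log(1/\eps)/\log d$, whereas under random assignment it grows like $1/\eps$ \cite{VDK,Mitz}. This exponential gain is the main argument for the scheme. It has been extended to related schemes in \cite{HVH}, and joint limits in the load and the number of servers were studied in \cite{BL,EG}.

Real servers are not identical. Mukhopadhyay and Mazumdar \cite{MM} analyzed SQ(2) for processor sharing servers with finitely many speeds. They showed that the scheme can lose part of the stability region, and that inside the remaining region the mean field still has doubly exponential tails. Their equations also give a delay of order at most $\log(1/\eps)$, with $\eps$ now measured from the reduced boundary (Remark~\ref{rmk:finite}). This suggests that heterogeneity moves the boundary but leaves the gain intact. The question of this paper is whether that remains true when every server has its own speed, as happens even among nominally identical processors \cite{BMT}.

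Existing results do not cover this situation. The stability condition for arbitrary speeds is a case of the criterion of Foss and Chernova \cite{FC}. Hurtado-Lange and Maguluri \cite{HM} obtained the heavy traffic limit for a fixed number of servers, for speeds close enough that no capacity is lost. Schemes that use knowledge of finitely many speed classes are studied in \cite{MM,Gardner,Jaleel}. Individually heterogeneous servers are treated in \cite{LY,BMT} for schemes that inspect all queues, and in \cite{Ying} for SQ(2) with buffers of size two. Closest in mechanism are the rank-based diffusion limits of \cite{BBE,AW}, where the balancing is scaled to be weak, and the hybrid Atlas model \cite{Atlas}, in which finitely many Brownian particles have drifts depending on both name and rank.

We show that the answer is negative. Suppose that job sizes are exponential, that the speeds have a continuous positive density on a compact interval of positive speeds, and that capacity is lost at a unique nondegenerate bottleneck. Then the delay grows like $\eps^{-1/2}$, so the exponential gain is reduced to a quadratic one. Theorem~\ref{thm:main} gives the exact constant and the stationary picture behind it. It concerns the actual $N$-server system and does not assume asymptotic independence. For regularly spaced speeds it holds as soon as $N^2\eps\to\infty$, and the exponent $2$ is best possible. Theorem~\ref{thm:lower} shows that, in the mean field, the square root is not an artifact of choosing the shortest queue. It is a lower bound for every symmetric rule that sees only the sampled queue lengths.

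The mechanism is as follows. The servers slower than a critical speed have almost no spare capacity, so they can accept almost no job that could have gone to a faster server. Their queues must therefore be long enough to lose nearly every comparison with a faster server. About $N\sqrt\eps$ marginal servers, with speeds within order $\sqrt\eps$ of the critical one, wander across the gap between the long and the short queues and occasionally upset this order. The gap widens until the traffic they divert equals the spare capacity.

The proofs combine drift estimates with a comparison argument. The potential function in Appendix~\ref{app:apriori} is in the spirit of \cite{PTW}, and the moving barrier in Appendix~\ref{app:local} is a stochastic version of the sliding method \cite{BN}.

Section~\ref{sec:model} gives the model. Section~\ref{sec:analysis} states the results and proves the two theorems. Section~\ref{sec:example} evaluates an example, and Section~\ref{sec:conclusion} concludes. The supporting propositions are proved in the appendices.

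\section{System Model}
\label{sec:model}

There are $N$ processor sharing servers with speeds $C_1\le\dots\le C_N$ in a fixed interval $[C_{\min},C_{\max}]$, where $0<C_{\min}<C_{\max}<\infty$. Jobs arrive in a Poisson stream of rate $N\lambda$ and have independent exponential sizes of mean $1$. The queue lengths are therefore the same as under first-come-first-served. Each job samples $d$ distinct servers uniformly at random, where $d\ge2$ is fixed. We write $[n]=\{1,\dots,n\}$.

\subsection{Scheme 1: The SQ($d$) scheme}

The job joins the sampled server with the fewest jobs, and ties are broken uniformly. We denote the stationary queue lengths by $Q_1,\dots,Q_N$ and the mean sojourn time by $\bar T$.

\subsection{Scheme 2: General queue length rules}

The job joins one of the sampled servers with probabilities that depend only on the $d$ queue lengths, symmetrically in the order of sampling. The rule may be tuned to $\lambda$ and to the speed distribution, but it does not see individual speeds. This scheme appears only in Section~\ref{sec:lower}.

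\subsection{Speeds and load}

Put
\[
S(n)=\sum_{i\le n}C_i,\qquad A(n)=N\lambda\binom nd\Big/\binom Nd,\qquad \Delta(n)=S(n)-A(n).
\]
Here $A(n)$ is the rate of jobs whose sample lies in a given set of $n$ servers, so $\Delta(n)$ is the spare capacity of the $n$ slowest servers. Scheme~1 is positive recurrent if $\Delta(n)>0$ for all $n\ge1$, and unstable if some $\Delta(n)<0$ \cite{FC}. Its stability boundary is thus
\[
\lambda_N^*=\min_{d\le n\le N}\frac{S(n)\binom Nd}{N\binom nd}.
\]
Let $r$ be a minimizer, and let $\lambda=(1-\eps)\lambda_N^*$ with $\eps=\eps_N\in(0,1)$. We call the servers in $[r]$ \emph{slow} and the others \emph{fast}.

The speeds approximate a distribution function $F$ whose density $f$ is continuous and positive on $[C_{\min},C_{\max}]$. Put
\[
L(u)=\int_0^uF^{-1}(t)\,dt,\qquad \lambda^*=\min_{0<u\le1}L(u)/u^d .
\]
We make two assumptions.

\textbf{(A1)} The minimum is attained at a unique point $u^*$, we have $u^*<1$, and with $C^*=F^{-1}(u^*)$,
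\[
\theta:=(d-1)C^*f(C^*)/u^*<1 .
\]

\textbf{(A2)} For every $\zeta>0$ and all large $N$, with the convention $F(C_0)=0$,
\[
\big|N(F(C_j)-F(C_i))-(j-i)\big|\le\zeta\,(j-i+N\sqrt\eps),\qquad 0\le i<j\le N.
\]

The condition $u^*<1$ says that $\lambda^*$ is less than the mean speed $L(1)$, so that capacity is lost. At an interior minimum we automatically have $C^*=d\lambda^*(u^*)^{d-1}$ and $\theta\le1$. Thus the rest of (A1) only excludes multiple or degenerate minima.

Assumption (A2) is trivial for the regularly spaced speeds $C_i=F^{-1}(i/N)$. For speeds drawn independently from $F$, it holds almost surely if $N\sqrt\eps/\log N\to\infty$. Indeed, by the Chernoff bound for the binomial law, each pair $(i,j)$ violates it with probability at most $2\exp(-c_\zeta N\sqrt\eps)$, and the Borel--Cantelli lemma applies. In that case our results hold conditionally on the speeds.

\section{Analysis}
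\label{sec:analysis}

Except in Remarks~\ref{rmk:finite} and~\ref{rmk:sharp} and Section~\ref{sec:lower}, we consider Scheme~1 under (A1) and (A2), with $\eps\to0$ and $N\sqrt\eps\to\infty$. Estimates are for large $N$. The letters $c,K$ denote positive constants that depend only on $F$ and $d$, unless subscripts show otherwise, and may change from line to line.

\subsection{The square-root law}

Define
\begin{equation}
\alpha=\frac{\theta}{1-\theta},\quad \kappa=\frac{\theta(2+\theta)}{6(1-\theta)},\quad h=\sqrt{\frac{(d-1)\eps}{d\kappa}},\quad \nu=\frac{Nu^*h}{d-1},\quad \Xi=C^*h\nu .
\label{eq:scales}
\end{equation}
We measure queue lengths in units of $1/h$, numbers of servers in units of $\nu$, and traffic in units of $\Xi$. Note that $\nu\to\infty$ and $h=o(\Xi)$. Put
\[
X_i=hQ_i,\qquad v_i=\frac{i-r}{\theta\nu},\qquad \W_R=\{i:|v_i|\le R\}.
\]
The servers in $\W_R$, for fixed $R$, are the \emph{marginal} ones. For $w>0$ and $v\in\mathbb R$, let $\xi_v$ be independent random variables with densities
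\begin{equation}
p_v^w(x)\ \propto\ e^{-vx}\sin^\alpha(\pi x/w),\qquad 0<x<w,
\label{eq:pv}
\end{equation}
and let $\Pb_v^w(x)=\PP(\xi_v>x)$.

\begin{theorem}
\label{thm:main}
Assume (A1) and (A2), and let $\eps\to0$ and $N\sqrt\eps\to\infty$. Then the following hold under Scheme~1.

i) The mean sojourn time satisfies
\[
\sqrt\eps\;\bar T\ \longrightarrow\ \frac{\pi u^*}{\lambda^*}\sqrt{\frac{d\,\theta(2+\theta)}{6(d-1)(1-\theta)}} .
\]

ii) The system separates into two phases: $N^{-1}\sum_i\E\big|X_i-\pi\ind{i\le r}\big|\to0$.

iii) For every bounded interval $B$ and every $x\in(0,\pi)$, in probability,
\[
\frac{\#\{i:v_i\in B,\ X_i>x\}}{\nu}\to\theta\int_B\Pb_v^\pi(x)\,dv,\qquad \frac{\#\{i:X_i\ge x\}-r}{\nu}\to\alpha\cot x .
\]
\end{theorem}

\begin{remark}
\label{rmk:finite}
With finitely many speeds the behavior is different. Let $d=2$ and $\lambda=(1-\eps)\lambda^*$, and let $s_k$ be the mean field fraction of servers with at least $k$ jobs. By \cite[Proposition~2(ii)]{MM}, the servers with at least $k+1$ jobs have total normalized speed $\lambda s_k^2$. Hence $L(s_{k+1})\le\lambda s_k^2$. Now $L$ is piecewise linear, so $L(u)-\lambda^*u^2\ge c\operatorname{dist}(u,\mathcal E)$, where $\mathcal E$ consists of $0$, $1$ and the breakpoints. It follows that $s_k-s_{k+1}\ge c(\operatorname{dist}(s_{k+1},\mathcal E)+\eps s_{k+1}^2)$. Each nonzero point of $\mathcal E$ is thus passed in $O(\log(1/\eps))$ steps, and the mean field delay is $O(\log(1/\eps))$. The square-root law is invisible in any fixed finite class model.
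\end{remark}

\begin{remark}
\label{rmk:sharp}
For any speeds, $\sum_{i\le r}Q_i$ increases at rate at least $A(r)=(1-\eps)S(r)$ and decreases at rate at most $S(r)$. It therefore dominates an M/M/1 queue of load $1-\eps$, and $\bar T\ge1/(N\lambda_N^*\eps)$. So $\sqrt\eps\,\bar T\to\infty$ when $N^2\eps\to0$, and the range of Theorem~\ref{thm:main} is of the right order.
\end{remark}

\subsubsection{Spare capacity and drifts}

Let $a_n=A(n)-A(n-1)$. Then $a_n\le d\lambda$ and $0\le a_{n+1}-a_n\le K/N$.

\begin{proposition}
\label{prop:slack}
We have $r/N\to u^*$, $\lambda\to\lambda^*$, $a_r\to C^*$ and $\Delta(r)/\Xi\to\kappa$. For fixed $R$, uniformly in $n\in\W_R$,
\begin{equation}
\frac{a_n-a_r}{C^*h}=\frac{n-r}{\nu}+o(1),\qquad \frac{C_n-a_r}{C^*h}=v_n+o(1).
\label{eq:local}
\end{equation}
For $0\le n\le N$,
\begin{equation}
c\,n\Big(h^2+\frac{(n-r)^2}{N^2}\Big)\le\Delta(n)\le KN\Big(h^2+\frac{(n-r)^2}{N^2}\Big).
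\label{eq:quad}
\end{equation}
There is $\delta_0\in(0,u^*/8)$ such that for $\nu\le j\le\delta_0N$,
\begin{equation}
\Delta(r\pm(j+\ell))-\Delta(r\pm j)\ge c\,\ell(j+\ell)/N,
\label{eq:incr}
\end{equation}
where $0\le\ell\le N-r-j$ for the upper sign and $0\le\ell\le r/2$ for the lower sign.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:slack}.
\end{IEEEproof}

Let $\G$ be the generator of the queue length process. We use two standard facts. First, $\E\,\G V=0$ for Lipschitz $V$, by truncation. Second, if $V,g_1,g_2\ge0$ and $\G V\le g_1-g_2$, then $\E g_2\le\E g_1$ \cite{GZ}.

Let $\lambda_i$ be the arrival rate to server $i$ in the current state, and let $\beta_i=\lambda_i-C_i\ind{Q_i>0}$ be its drift. Write $\beta(U)$ and $C(U)$ for sums over a set $U$ of servers. Put $U_k=\{i:Q_i\ge k\}$ and $n_k=|U_k|$. The definition of the scheme gives
\begin{align}
&a_{n_{k+1}+1}\le\lambda_i\le a_{n_k} &&\text{if } Q_i=k,\label{eq:rate}\\
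&\beta(U_k)=A(n_k)-C(U_k)\le-\Delta(n_k) &&\text{if } k\ge1,\label{eq:top}\\
&\beta(U)\ge\Delta(n-|U|)-\Delta(n) &&\text{if } U=\{i\le n:Q_i\le k\}.\label{eq:bottom}
\end{align}
For \eqref{eq:bottom}, note that every job whose sample lies in $[n]$ and meets $U$ joins $U$, and that $C(U)\le S(n)-S(n-|U|)$.

Let $J_n$ be the rate of jobs that join $[n]$ although their sample is not contained in $[n]$, plus the total speed of the idle servers in $[n]$. Then
\begin{equation}
\beta([n])=J_n-\Delta(n),\qquad J_n\ge0,\qquad \E J_n=\Delta(n).
\label{eq:leak}
\end{equation}

\subsubsection{Separation into two phases}

Let $m=r^{-1}\sum_{i\le r}Q_i$, and let $H=hm$ be the \emph{height} of the slow phase. Let $\tq$ be the $\lceil r/2\rceil$-th smallest of $Q_1,\dots,Q_r$, so that $\tq\le2m$. Put $D=N^{-1}\sum_i(Q_i-\tq)^+$. The scaled number of non-marginal servers that have strayed from their phase is
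\[
e_{R,\eta}=\nu^{-1}\big(\#\{i:v_i>R,\ X_i\ge\eta\}+\#\{i:v_i<-R,\ X_i\le H-\eta\}\big).
\]

We also need a smoothed count of the jobs above a given level. Take $x_0>0$ and a $C^1$ function $\chi$ with compact support in $(0,x_0)$ and $\int\chi^2=1$. Let $\omega_k$ be proportional to $\chi(hk)^2$, with $\sum_k\omega_k=1$. Put
\[
W=\sum_k\omega_k\sum_i(Q_i-k)^+,\qquad \Omega_0=\{h\tq>x_0\}.
\]
The jumps of $W$ have size at most $1$, and
\begin{equation}
\G W=\sum_k\omega_k\big[A(n_k)-C(U_{k+1})\big].
\label{eq:GW}
\end{equation}

\begin{proposition}
\label{prop:apriori}
i) $\E\sum_{i=1}^N((Q_i-\tq)^+)^3\le KN$. In particular $\E D^3\le K$.

ii) For each $\eta>0$, $\lim_{R\to\infty}\limsup_N\E\,e_{R,\eta}=0$.

iii) Both $\sum_{i\in\W_R}\E|\lambda_i-C_i|$ and $\sup_k\sum_{i\in\W_R}\PP(Q_i=k)$ are at most $K_Rh\nu$.

iv) In every state $\G W\le K_\chi Nh$. On $\Omega_0$, $\G W\le Nh^2\big(K\int\chi'^2-c\big)$.

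v) There is a constant $H_0$ with $\PP(H>H_0)\to0$ and $\E(N^{-1}\sum_iX_i-H_0)^+\to0$. Also $\limsup_N\PP(H\le\eta)\le K\eta$ for each $\eta>0$, and
\begin{equation}
N^{-1}\sum_i\big|X_i-H\ind{i\le r}\big|\to0\quad\text{in probability.}
\label{eq:twophase}
\end{equation}
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:apriori}.
\end{IEEEproof}

\subsubsection{Mean field of the marginal servers}

Suppose that about $r+\nu s(x)$ servers have $X_i\ge x$. By \eqref{eq:local} and \eqref{eq:rate}, a marginal server with label $v$ should then diffuse with drift $s(x)-v$ and variance $2$. The density \eqref{eq:pv} is the equilibrium of this diffusion when $s$ is
\[
s_w(x)=\frac{\alpha\pi}{w}\cot\frac{\pi x}{w},\qquad 0<x<w.
\]
The next proposition shows that this profile is self-consistent. It also computes the traffic that the marginal servers divert to the slow phase.

\begin{proposition}
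\label{prop:explicit}
For $w>0$ and $0<x<w$,
\begin{align}
&\theta\int_{\mathbb R}\big(\Pb_v^w(x)-\ind{v<0}\big)\,dv=s_w(x),\label{eq:self}\\
&\theta^2\int_{-\infty}^0\int_0^\infty\PP(\xi_v<\xi_{v'})\,dv'\,dv=\frac{\kappa\pi^2}{w^2},\label{eq:press1}\\
&\tfrac12s_w(x)^2-s_w'(x)-\theta\int_{\mathbb R}v\big(\Pb_v^w(x)-\ind{v<0}\big)\,dv=\frac{\kappa\pi^2}{w^2}.\label{eq:press2}
\end{align}
The integrals in \eqref{eq:self} and \eqref{eq:press2} converge uniformly on compact subsets of $\{(x,w):0<x<w\}$.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:explicit}.
\end{IEEEproof}

The marginal servers relax much faster than $H$ changes. As a result, they follow this profile with $w=H$, whatever the value of $H$.

\begin{proposition}
\label{prop:local}
For every bounded interval $B$ and every $\eta>0$, in probability,
\begin{align}
&\sup_x\Big|\nu^{-1}\#\{i:v_i\in B,\ X_i>x\}-\theta\int_B\Pb_v^H(x)\,dv\Big|\to0,\label{eq:le1}\\
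&\sup_{\eta\le x\le H-\eta}\Big|\nu^{-1}\big(\#\{i:X_i\ge x\}-r\big)-s_H(x)\Big|\to0.\label{eq:le2}
\end{align}
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:local}.
\end{IEEEproof}

\subsubsection{Height of the slow phase}

It remains to balance the diverted traffic $\kappa\pi^2/H^2$ against the spare capacity $\kappa$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
It suffices to show that $H\to\pi$ in probability. Part ii) then follows from Proposition~\ref{prop:apriori}.v), part i) from ii) and Little's formula, and part iii) from Proposition~\ref{prop:local}. By Proposition~\ref{prop:apriori}.v), we may pass to a subsequence along which $H$ converges in law to some $H_\infty\in(0,H_0]$.

Let $V$ be a function of the state with jumps of size at most $1$, and let $\varphi$ be bounded and Lipschitz. Stationarity of $(r/h)\int_0^{hV/r}\varphi$ gives
\begin{equation}
\E\big[\varphi(hV/r)\,\G V\big]=O(h)=o(\Xi).
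\label{eq:avg}
\end{equation}

\emph{Lower bound.} Take $V=rm$ and $\varphi\ge0$. By \eqref{eq:leak} and \eqref{eq:avg}, $\E[\varphi(H)J_r]/\Xi\to\kappa\,\E\varphi(H_\infty)$.

Fix $R$, and consider $i,i'\in\W_R$ with $i\le r<i'$ and $Q_i<Q_{i'}$. A job that samples $i$, $i'$ and $d-2$ servers with labels below $-R$ joins a slow server. Such jobs arrive at rate
\[
(1+o(1))\,\lambda^*d(d-1)(u^*)^{d-2}/N=(1+o(1))\,\Xi/\nu^2 .
\]
Hence $J_r/\Xi$ is at least $(1+o(1))\nu^{-2}$ times the number of such pairs. We apply \eqref{eq:le1}, let $R\to\infty$ and use \eqref{eq:press1}. This gives $\E[\varphi(H_\infty)\pi^2/H_\infty^2]\le\E\varphi(H_\infty)$ for every such $\varphi$. So $H_\infty\ge\pi$ almost surely.

\emph{Upper bound.} Take $V=W$, with $x_0=u^*$ and any admissible $\chi$. Put $\omega=\chi^2$ and $\bar x=\int x\,\omega(x)\,dx<1$. By \eqref{eq:twophase} and the lower bound, $hW/r-(H-\bar x)\to0$ in probability. Also $\PP(\Omega_0)\to1$, because $m\le\tq+ND/r$. Let $\varphi(x)=\min\{(x+\bar x-\pi)^+,1\}$.

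Off $\Omega_0$ we have $hW/r\le(N/r)(u^*+hD)$. Since $\pi-\bar x>2$, the condition $\varphi(hW/r)>0$ then forces $hD\ge c$, which has probability $O(h^3)$. By Proposition~\ref{prop:apriori}.iv), this event contributes at most $O(Nh^4)=o(\Xi)$ to \eqref{eq:avg}. Hence the variables $\varphi(hW/r)\mathbf 1_{\Omega_0}\G W/\Xi$ have means with nonnegative lower limit. By the same proposition they are bounded above by a constant.

To estimate $\G W$, we write the bracket in \eqref{eq:GW} as
\begin{multline*}
-\Delta(r)+\big[A(n_k)-A(r)-a_r(n_k-r)\big]+a_r(n_k-n_{k+1})\\
-\sum_i(C_i-a_r)\big(\ind{Q_i>k}-\ind{i\le r}\big).
\end{multline*}
We multiply by $\omega_k/\Xi$ and sum over $k$. The following statements hold up to errors that tend to zero in probability.
\begin{itemize}
\item The first term gives $-\kappa$.
\item The second gives $\frac12\int\omega s_H^2$, by \eqref{eq:local} and \eqref{eq:le2}.
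\item The third gives $\int\omega's_H=-\int\omega s_H'$, by summation by parts and \eqref{eq:le2}.
\item In the last sum, the summands with $|v_i|>R\ge1$ are nonnegative, by \eqref{eq:local} and the ordering of the speeds. By \eqref{eq:le1}, the others give $\theta\int\omega(x)\int_{-R}^Rv(\Pb_v^H(x)-\ind{v<0})\,dv\,dx$.
\end{itemize}
Letting $R\to\infty$ and using \eqref{eq:press2}, we find that the positive part of $\G W/\Xi-\kappa(\pi^2/H^2-1)$ tends to zero in probability. Fatou's lemma for variables bounded above now gives
\[
\E\big[\min\{(H_\infty-\pi)^+,1\}\,(\pi^2/H_\infty^2-1)\big]\ge0 .
\]
So $H_\infty\le\pi$ almost surely.
\end{IEEEproof}

\subsection{No queue length rule has a better order}
\label{sec:lower}

We now consider Scheme~2 in the mean field. An \emph{equilibrium} is a family of probability laws $P_z$ on $\mathbb Z_+$, indexed by the speed $z$, such that
\begin{equation}
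zP_z(k+1)=\hat\lambda_kP_z(k),\qquad k\ge0 .
\label{eq:cavity}
\end{equation}
Here $\hat\lambda_k$ is $d\lambda$ times the probability that a sampled server with $k$ jobs is chosen when the other $d-1$ lengths are independent with law $\int P_z\,dF(z)$. For SQ(2) these are the fixed point equations of \cite{MM}. The delay of an equilibrium is $\lambda^{-1}\int E_zQ\,dF(z)$, where $E_z$ is expectation under $P_z$.

\begin{theorem}
\label{thm:lower}
Assume (A1). There are $c,\eps_0>0$, depending only on $F$ and $d$, such that for $0<\eps<\eps_0$, every equilibrium of every queue length rule at $\lambda=(1-\eps)\lambda^*$ has delay at least $c/\sqrt\eps$.
\end{theorem}

\begin{IEEEproof}
Call a server slow if $z<C^*$. Summing \eqref{eq:cavity} over $k$ shows that a server of speed $z$ receives jobs at rate at most $z$. So the slow servers receive traffic at most $L(u^*)=\lambda^*(u^*)^d$. Samples that contain only slow servers supply $\lambda(u^*)^d$ of it. Hence the probability that a job samples a fast server and joins a slow one is at most $K\eps$.

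Let $\mu_-$ and $\mu_+$ be the integrals of $P_z\,dF(z)$ over the slow and the fast speeds. Let $\mu=\min(\mu_-,\mu_+)$, with total mass $|\mu|$. Consider samples whose first server is fast and whose other servers are slow. Their queue lengths have a measure that dominates $\mu\otimes\mu\otimes\mu_-^{\otimes(d-2)}$. By symmetry, the first server is chosen on at most half of this measure. Thus $\frac12|\mu|^2(u^*)^{d-2}\le K\eps$, and $|\mu|\le K\sqrt\eps$.

By \eqref{eq:cavity}, $P_z(k)=\hat\lambda_0\cdots\hat\lambda_{k-1}z^{-k}/Z(z)$ with $Z$ nonincreasing. So $\mu_-(k)/\mu_+(k)$ is nondecreasing on the common support, and $|\mu|=\mu_-(Q<k_0)+\mu_+(Q\ge k_0)$ for some $k_0\le\infty$. Since $f(C^*)>0$, there are speeds $z_1<C^*<z_2$ within $K\sqrt\eps$ of $C^*$ such that $P_{z_1}(Q<k_0)\le\frac14$ and $P_{z_2}(Q\ge k_0)\le\frac14$. These two laws are at total variation distance at least $\frac12$. On the other hand, $P_{z_2}(k)\ge(z_1/z_2)^kP_{z_1}(k)$. Hence
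\[
\tfrac12\le E_{z_1}\big[1-(z_1/z_2)^Q\big]\le\log(z_2/z_1)\,E_{z_1}Q\le K\sqrt\eps\,E_{z_1}Q .
\]
Finally, $E_zQ$ is nonincreasing in $z$, and $F(z_1)\ge u^*/2$ for small $\eps$.
\end{IEEEproof}

\begin{remark}
The rule must distinguish speeds that differ by order $\sqrt\eps$, and its only record of a server's speed is that server's queue length. The last step of the proof resembles the Hellman--Cover bound for hypothesis testing with finite memory \cite{HC}.
\end{remark}

\section{A Numerical Example}
\label{sec:example}

We evaluate the formulas for $d=2$ and log-uniform speeds on $[1,10]$, so that $F^{-1}(u)=10^u$. With $t=u\log10$, the ratio $L(u)/u^2$ is proportional to $(e^t-1)/t^2$. Its only critical point solves $t=2(1-e^{-t})$, so $t\approx1.594$. This gives
\[
u^*\approx0.692,\qquad C^*\approx4.92,\qquad \lambda^*\approx3.56,\qquad \theta=1/t\approx0.628,
\]
and (A1) holds. The mean speed is about $3.91$, so only about $9\%$ of the capacity is lost. Nevertheless, near the boundary the slowest $69\%$ of the servers hold about $3.82/\sqrt\eps$ jobs each, and $\bar T\sim0.74/\sqrt\eps$.

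\section{Conclusion}
\label{sec:conclusion}

We studied SQ($d$) with exponential job sizes and continuously distributed speeds, at a unique nondegenerate bottleneck formed by a proper fraction of the servers. The delay there follows a square-root law with an explicit constant, in place of the logarithmic bound for finitely many speeds. In the mean field, no symmetric use of the sampled queue lengths improves this order. Supplying the dispatcher with speed information, as the hybrid scheme of \cite{MM} does, can therefore matter for the order of the delay as well as for stability. We have not treated general job sizes, degenerate bottlenecks, or the crossover regime in which $N^2\eps$ has a finite positive limit.

\appendix

\subsection{Proof of Proposition~\ref{prop:slack}}
\label{app:slack}

Taking $i=0$ in (A2) gives $\max_n|C_n-F^{-1}(n/N)|\to0$. Also $S(n)\ge C_{\min}n$ and $A(n)\le N\lambda(n/N)^d$, so small values of $n/N$ do not compete in the minimum defining $\lambda_N^*$. By uniqueness in (A1), $\lambda_N^*\to\lambda^*$ and $r/N\to u^*$, and for every $\delta>0$,
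\begin{equation}
\Delta(n)\ge c_\delta\,n\quad\text{if }|n-r|\ge\delta N .
\label{eq:far}
\end{equation}
Therefore $a_r\to d\lambda^*(u^*)^{d-1}=C^*$. Moreover $\Delta(r)=\eps S(r)\sim\eps N\lambda^*(u^*)^d=\kappa\Xi$.

The function $S-A/(1-\eps)$ is nonnegative and vanishes at $r$. Hence $C_r\le a_r/(1-\eps)$ and $C_{r+1}\ge a_r$. By (A2), $C_{r+1}-C_r=o(h)$. Since $\eps=O(h^2)$, we get $C_r=a_r+o(h)$.

As $n/N\to u^*$,
\[
N(a_{n+1}-a_n)\to\frac{(d-1)C^*}{u^*}=\frac{NC^*h}{\nu}=\frac{\theta}{f(C^*)} .
\]
Combining this with (A2) and the continuity of $f$, we see that for each $\zeta>0$ there is $\delta>0$ such that both relations in \eqref{eq:local} hold for $|n-r|\le\delta N$, with errors at most $\zeta(1+|n-r|/\nu)$. This proves \eqref{eq:local}.

Since $\theta<1$, we can fix $\zeta$ so small that the increment $\Delta(n)-\Delta(n-1)=C_n-a_n$ has the sign of $n-r$ and modulus at least $c|n-r|/N$ whenever $\nu/2\le|n-r|\le\delta N$. For all $n$, its modulus is at most $K(h+|n-r|/N)$. Also $\Delta(n)\ge\eps S(n)\ge c\,nh^2$. Summing increments and using \eqref{eq:far} gives \eqref{eq:quad}.

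Summing increments also gives \eqref{eq:incr} when $j+\ell\le\delta N$. When $j+\ell>\delta N$, the left side of \eqref{eq:incr} is at least $cN-KN(h^2+\delta_0^2)$, by \eqref{eq:quad}. This suffices if $\delta_0$ is small.

\subsection{Proof of Proposition~\ref{prop:apriori}}
\label{app:apriori}

i) Let $b=r-\lfloor\delta N\rfloor$, with $\delta\le\delta_0$ to be fixed below. Define
\[
V=\min_{z\in\mathbb R}\Big[\sum_{i\le N}((Q_i-z)^+)^4+\sum_{i\le b}((z-Q_i)^+)^4\Big].
\]
Let $z$ be a minimizer; necessarily $z\ge0$. Put $\psi_i=((Q_i-z)^+)^3-\ind{i\le b}((z-Q_i)^+)^3$. By optimality, $I:=\sum_i\psi_i^+=\sum_i\psi_i^-$. We bound $V$ in the neighboring states by using the same $z$. Taylor's formula then gives
\[
\G V\le4\sum_i\psi_i\beta_i+K\sum_i(1+|\psi_i|^{2/3}),\qquad \sum_i\psi_i\beta_i=\int_0^\infty\big[\beta(B_t^+)-\beta(B_t^-)\big]\,dt,
\]
where $B_t^\pm=\{i:\pm\psi_i>t\}$. Note that $\int_0^\infty|B_t^\pm|\,dt=I$. The bound \eqref{eq:top} applies to $B_t^+$, and \eqref{eq:bottom} applies to $B_t^-$ with $n=b$.

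If $|B_0^-|\le r/2$, then $\beta(B_t^+)\le0$, and $\beta(B_t^-)\ge c\delta|B_t^-|$ by \eqref{eq:incr}. So $\sum_i\psi_i\beta_i\le-c\delta I$.

If $|B_0^-|>r/2$, then $U=B_t^+$ has fewer than $r/2$ elements in $[r]$. We claim that $C(U)-A(|U|)\ge c_1|U|$, with $c_1>0$ independent of $\delta$. For $|U|\le3r/4$ this follows from \eqref{eq:quad}. Otherwise, for at least $|U|/3$ values of $j$, the $j$-th smallest element of $U$ is at least $j+r/2$. The speed of such a server exceeds $C_j$ by at least a constant. So $C(U)\ge S(|U|)+c_1|U|$, which proves the claim.

In this second case we also have $\beta(B_t^-)\ge0$ if $|B_t^-|\le r/2$, and $\beta(B_t^-)\ge-\Delta(b)$ always. Hence
\[
\beta(B_t^-)\ge-\frac{2\Delta(b)}{r}|B_t^-|\ge-K(\delta^2+h^2)|B_t^-| .
\]
Fixing $\delta$ small, we get $\sum_i\psi_i\beta_i\le-c_1I/2$.

In both cases $\G V\le-cI+KN$, so $\E I\le KN$. At least $r/4$ servers in $[b]$ have $Q_i\le\tq$. Thus $((z-\tq)^+)^3\le4I/r$, and i) follows.

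ii) Let $R\ge2/\theta$ and $j=\lfloor\theta R\nu\rfloor$. For the fast servers, put $\ell_k=\#\{i>r+j:Q_i\ge k\}$. The function $\sum_{i>r+j}(Q_i-k)^+$ increases at rate at most $A(r+j+\ell_k)-A(r+j)$. It decreases at rate at least $S(r+j+\ell_{k+1})-S(r+j)$. By stationarity and \eqref{eq:incr},
\begin{equation}
d\lambda\,\E(\ell_k-\ell_{k+1})\ge\E\big[\Delta(r+j+\ell_{k+1})-\Delta(r+j)\big]\ge c\,\E\big[\ell_{k+1}(j+\ell_{k+1})\big]/N .
\label{eq:fast}
\end{equation}

For the slow servers, put instead $\ell_k=\#\{i\le r-j:m-Q_i\ge k\}$. Fix a convex $C^2$ function $g$ with $g=0$ on $(-\infty,1]$ and $g'=1$ on $[2,\infty)$. Let $V=\sum_{i\le r-j}g(m-Q_i-k)$ and $g_i'=g'(m-Q_i-k)$. The process $m-Q_i$ has jumps of size at most $1$, and the rate of its quadratic variation is at most $K$. Hence
\[
\G V\le\sum_{i\le r-j}g_i'\big(\beta([r])/r-\beta_i\big)+K(\ell_k-\ell_{k+3})\le J_r-\sum_{i\le r-j}g_i'\beta_i+K(\ell_k-\ell_{k+3}).
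\]
For $0<t<1$, the set $\{i\le r-j:g_i'>t\}$ has the form required in \eqref{eq:bottom}, and its size is between $\ell_{k+3}$ and $\ell_k$. If $m-\tq<k$, then $\ell_k<r/2$, and \eqref{eq:incr} gives $\sum g_i'\beta_i\ge c\,\ell_{k+3}(j+\ell_{k+3})/N$. Otherwise this inequality fails by at most $KN$. By i), for $k\ge\eta/(3h)$ the latter event has probability at most $K/k^3\le h^2$. Also $\E J_r\le KNh^2$.

Put $y_k=\E\ell_k/N$. In both the fast and the slow case, Jensen's inequality now gives
\[
y_k-y_{k+3}\ge c\,y_{k+3}(Rh+y_{k+3})-Kh^2,\qquad k\ge\eta/(3h),
\]
with $c,K$ independent of $R$ and $\eta$. The sequence $y_k\le1$ is nonincreasing. Let $k_1=\lfloor\eta/h\rfloor$. Either $y_{k_1}\le2Kh/(cR)$, or the term $Kh^2$ can be absorbed at all levels up to $k_1$. In the latter case $y_k\ge y_{k+3}(1+c'Rh+c'y_{k+3})$. Then $1/y_{k+3}-1/y_k\ge c''$, so $y_k\le Kh/\eta$ at level $3k_1/4$. Over the remaining levels, $y_k$ decreases by a further factor of at least $e^{cR\eta}$. Altogether
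\[
\E\,e_{R,\eta}\le K\big(R^{-1}+\eta^{-1}e^{-cR\eta}\big).
\]

iii) Let $b=\min\W_R-1$. For $i\in\W_R$, the jobs that sample $i$ and $d-1$ servers of $[b]$ arrive at rate $a_{b+1}\ge C_i-K_Rh$. Those that do not join $i$ are counted in $J_b$. So
\[
\sum_{i\in\W_R}\E(C_i-\lambda_i)^+\le K_Rh\nu+\Delta(b)\le K_Rh\nu .
\]
Stationarity of $(Q_i-k)^+$ gives
\[
C_i\,\PP(Q_i=k)=\E\big[(C_i-\lambda_i)\ind{Q_i\ge k}\big]\le\E(C_i-\lambda_i)^+ .
\]
This proves the second bound. The case $k=0$ shows that $\E(C_i-\lambda_i)\ge0$, which proves the first.

iv) By \eqref{eq:GW},
\[
\G W\le\sum_k\omega_k\big[A(n_k)-A(n_{k+1})-\Delta(n_{k+1})\big].
\]
The first bound follows because $\omega_k\le K_\chi h$. For the second, let $\chi_k$ be the multiple of $\chi(hk)$ with $\chi_k^2=\omega_k$. Put $\nabla_k=\chi_{k+1}-\chi_k$ and $t_k=|n_{k+1}-r|/N\le1$. On $\Omega_0$ we have $n_{k+1}\ge r/2$ for all $k$ that contribute. Summation by parts and \eqref{eq:quad} give
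\begin{align*}
\G W&\le\sum_k\big[(\omega_{k+1}-\omega_k)(A(n_{k+1})-A(r))-\omega_k\Delta(n_{k+1})\big]\\
&\le N\sum_k\big[Kt_k(2|\chi_k\nabla_k|+\nabla_k^2)-c\chi_k^2(h^2+t_k^2)\big]\le KN\sum_k\nabla_k^2-cNh^2 .
\end{align*}
Finally, $\sum_k\nabla_k^2\sim h^2\int\chi'^2$.

v) Choose $x_0$ large and $\chi$ so spread out that $\G W\le-cNh^2$ on $\Omega_0$. Put $Y=(W-2Nx_0/h)^+$. Off $\Omega_0$ we have $W\le Nx_0/h+ND$, so $Y\le N(D-x_0/h)^+\le KNh^2D^3$. Therefore, in every state,
\[
\G Y^2\le2Y\G W+KN\le-cNh^2Y+KN+KN^2h^3D^3 .
\]
By i), $\E[hY/N]\le K/(Nh)+Kh^2\to0$. Since $N^{-1}\sum_iX_i\le3x_0+hY/N$, the first two claims hold with $H_0=4x_0/u^*$.

By i), the expected number of servers with $X_i>h\tq+\eta$ is at most $KNh^3/\eta^3=o(\nu)$. If $H\le\eta$, then $h\tq\le2\eta$. So, outside an event of vanishing probability, $H\le\eta$ implies that half of the servers in $\W_1$ have $X_i\le3\eta$. By iii) and Markov's inequality, this has probability at most $K\eta+o(1)$.

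Lastly, for any $R$ and $\eta$,
\begin{align*}
\sum_{i\le r}|X_i-H|&=2\sum_{i\le r}(H-X_i)^+\le2N\eta+2H(\nu e_{R,\eta}+|\W_R|),\\
\sum_{i>r}X_i&\le N\eta+2H(\nu e_{R,\eta}+|\W_R|)+NhD .
\end{align*}
Since $\nu/N\to0$, these bounds give \eqref{eq:twophase}.

\subsection{Proof of Proposition~\ref{prop:explicit}}
\label{app:explicit}

By scaling we may take $w=\pi$, and we drop it from the notation. For $v\ge0$ we have $p_v(x)\le K(1+v)^{\alpha+1}e^{-vx}\sin^\alpha x$, and $p_{-v}(x)=p_v(\pi-x)$. These facts give the uniform convergence and justify the interchanges below.

Put $\tau=1+\alpha/2$. We use two classical integrals \cite[(5.12.6), (5.13.2)]{DLMF}:
\begin{align}
Z(v):=\int_0^\pi e^{-vx}\sin^\alpha x\,dx&=\frac{\pi\,\Gamma(\alpha+1)\,e^{-\pi v/2}}{2^\alpha\,\Gamma(\tau+iv/2)\,\Gamma(\tau-iv/2)},\label{eq:Z}\\
\int_{\mathbb R}e^{(\pi-2x)y}|\Gamma(\tau+iy)|^2\,dy&=\frac{2\pi\,\Gamma(2\tau)}{(2\sin x)^{2\tau}} .\nonumber
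\end{align}
Together they give $\int p_v(x)\,dv=(\alpha+1)/\sin^2x$. Since $\theta(\alpha+1)=\alpha$, the two sides of \eqref{eq:self} have the same derivative. Both vanish at $\pi/2$, so \eqref{eq:self} holds.

Next put $\Phi(x)=\theta\int_0^\infty\Pb_v(x)\,dv$ and $\Psi(x)=\theta\int_{-\infty}^0(1-\Pb_v(x))\,dv$, so that $s=\Phi-\Psi$. We integrate $p_v'=(s-v)p_v$ over $(x,\pi)$ for $v>0$ and over $(0,x)$ for $v<0$, and then integrate in $v$. This shows that the left side of \eqref{eq:press2} equals
\[
\tfrac12s(x)^2+\int_x^\pi s\Phi'+\int_0^xs\Psi'
=-\Phi(x)\Psi(x)-\int_x^\pi\Psi\Phi'+\int_0^x\Phi\Psi'=\int_0^\pi\Phi\Psi' .
\]
The last expression is the left side of \eqref{eq:press1}. Call this common value $\Pi$. It remains to show that $\Pi=\kappa$.

We multiply the left side of \eqref{eq:press2} by $\sin^2x$ and integrate over $(0,\pi)$. By symmetry in $v$,
\begin{equation}
\frac\pi2\,\Pi=\frac{\pi\alpha^2}{4}+\pi\alpha-2\theta\int_0^\infty v\,\E\Big[\frac{\xi_v}2-\frac{\sin2\xi_v}4\Big]dv .
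\label{eq:Pi}
\end{equation}
Let $\psi=\Gamma'/\Gamma$ and $v=2y$. From \eqref{eq:Z},
\[
\E\xi_v=-\frac{Z'(v)}{Z(v)}=\frac\pi2-\operatorname{Im}\psi(\tau+iy),\qquad \E\sin2\xi_v=\operatorname{Im}\frac{Z(v-2i)}{Z(v)}=\frac{(2\tau-1)y}{\tau^2+y^2}.
\]
So the expectation in \eqref{eq:Pi} is $\frac12\operatorname{Im}\Theta(iy)$, where
\[
\Theta(z)=\log z-\psi(\tau+z)+\frac{\tau-1/2}{\tau+z}.
\]
The function $z\Theta(z)$ is analytic for $\operatorname{Re}z>0$ and continuous up to the imaginary axis. By Stirling's expansion, it equals $(\frac1{12}-\frac{\tau^2}2)/z+O(|z|^{-2})$ at infinity. Cauchy's theorem on large half discs gives
\[
\int_0^\infty y\operatorname{Im}\Theta(iy)\,dy=\frac\pi2\Big(\frac{\tau^2}2-\frac1{12}\Big).
\]
Substituting in \eqref{eq:Pi}, we obtain
\[
\Pi=\frac{\alpha^2}2+2\alpha-\theta\Big(\frac{(\alpha+2)^2}{2}-\frac13\Big)=\frac{\theta(3\alpha+2)}6=\kappa .
\]

\subsection{Proof of Proposition~\ref{prop:local}}
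\label{app:local}

Statement \eqref{eq:le2} follows from \eqref{eq:le1}, Proposition~\ref{prop:apriori}.ii) and \eqref{eq:self}, by letting $R\to\infty$. To prove \eqref{eq:le1}, we run the stationary process and compare it with a barrier that slides in from above. The barrier is driven by the same noise as the queues.

\emph{Step 1: Parameters.} Speed up time by the factor $1/(C^*h^2)$. Then
\[
X_i(t)=X_i(0)+\int_0^tb_i\,dt'+M_i(t),\qquad b_i=\beta_i/(C^*h).
\]
The $M_i$ are orthogonal martingales with jumps $\pm h$, and $d\langle M_i\rangle/dt=(\lambda_i+C_i\ind{Q_i>0})/C^*$.

By Proposition~\ref{prop:apriori}.v), we may restrict attention to $H(0)\in[H_1,H_0]$ for some $H_1>0$, at an arbitrarily small cost in probability. Fix a small $\eta>0$, and put
\[
t_0=(2H_0+1)/\eta,\qquad \rho=5\eta/(1-\theta).
\]
We then choose $R$ large with $B\subset[-R,R]$, then a clipping level $\Lambda$ large, and finally let $N\to\infty$. Write $\W=\W_R$ and $e=e_{R,\eta}$.

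By \eqref{eq:leak}, the drift of $H(t)$ has mean absolute value $O(h)$. Its martingale part has variance $O(t_0/N)$. So $\sup_{t\le t_0}|H(t)-H(0)|\to0$ in probability. By splitting according to a finite grid of values $w\in[H_1,H_0]$, we may fix $w$ and work on the event that $|H(t)-w|\le\eta$ for all $t\le t_0$.

\emph{Step 2: Drift bounds.} Put
\[
\sigma(x)=\nu^{-1}\big(\#\{j\in\W:X_j\ge x\}-\#\{j\in\W:j\le r\}\big).
\]
For $x\ge\eta$, at most $r+\nu\sigma(x)+\nu e$ servers have $X_j\ge x$. For $x\le H-\eta$, at least $r+\nu\sigma(x+)-\nu e$ servers have $X_j>x$. For $x\ge H+\eta$, at most $rH/(H+\eta)$ slow servers have $X_j\ge x$, by the definition of $H$.

We combine these counts with \eqref{eq:local}, \eqref{eq:rate} and $a_{n+1}-a_n\le K/N$. This gives a constant $K_0$, independent of $R$ and $\eta$, such that for $i\in\W$,
\begin{align}
b_i&\le\sigma(X_i)-v_i+K_0e+\eta &&\text{if }X_i\ge\eta,\label{eq:U}\\
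b_i&\le-c_\eta/h+K_0e &&\text{if }X_i\ge H+\eta,\label{eq:U2}\\
-b_i&\le-\sigma(X_i+)+v_i+K_0e+\eta &&\text{if }X_i\le H-\eta.\label{eq:L}
\end{align}
The horizon $t_0$ does not depend on $R$. Hence, by Proposition~\ref{prop:apriori}.ii), the event $K_0\int_0^{t_0}e\,dt\le\eta$ has probability as close to $1$ as we wish when $R$ is large. We work on this event.

\emph{Step 3: The barrier.} Let $s^\Lambda$ be $s_w$ clipped to $[-\Lambda,\Lambda]$, with value $\Lambda$ at $0$ and value $-\Lambda$ on $[w,\infty)$. This function is Lipschitz. For $i\in\W$, let $Y_i$ be the pathwise solution of
\[
dY_i=\big(s^\Lambda(Y_i)+\rho-v_i\big)\,dt+dM_i,
\]
reflected upward at $0$ in the sense of Skorokhod. The $Y_i(0)$ are independent of each other and of the queues, with densities $p^\Lambda_{v_i-\rho}$, where
\[
p_v^\Lambda(x)\ \propto\ \exp\Big(\int_0^xs^\Lambda-vx\Big),\qquad x\ge0 .
\]
For $\Lambda>R+\rho$, this is the stationary density of the equation when $M_i$ is replaced by a Brownian motion of variance $2t$. As $\Lambda\to\infty$, $p_v^\Lambda\to p_v^w$ in $L^1$, uniformly for bounded $v$.

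By Proposition~\ref{prop:apriori}.iii), all but $o(\nu)$ indices $i\in\W$ satisfy $\E|\lambda_i-C_i|+\PP(Q_i=0)\le\sqrt h$. For these, $\langle M_i\rangle_t\to2t$ in $L^1$. By the martingale central limit theorem \cite[Theorem~7.1.4]{EK}, any sequence of pairs $(M_i,M_j)$ of distinct such indices converges in law to two independent Brownian motions of variance $2t$. The solution $Y_i$ depends continuously on $(v_i,Y_i(0),M_i)$ in the uniform norm.

A second moment computation therefore shows that $\nu^{-1}\sum_{i\in\W}\delta_{(v_i,Y_i)}$ converges in probability. In the limit, the label has measure $\theta\,dv$ on $[-R,R]$ and the path is the stationary reflected diffusion. The limiting paths are continuous and their marginals have no atoms. So for every interval $B'\subset[-R,R]$, in probability and uniformly in $t\le t_0$ and $x$,
\begin{equation}
\nu^{-1}\#\{i:v_i\in B',\ Y_i(t)\ge x\}\to\theta\int_{B'}\int_x^\infty p^\Lambda_{v-\rho}(y)\,dy\,dv .
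\label{eq:LLN}
\end{equation}

Define $\sigma^Y$ like $\sigma$, with $Y_j$ in place of $X_j$. By \eqref{eq:self},
\[
\theta\int_{\mathbb R}\big(\Pb^w_{v-\rho}(x)-\ind{v<0}\big)\,dv=s_w(x)+\theta\rho .
\]
Discarding $v>R$ lowers this integral. For large $R$, discarding $v<-R$ raises it by at most $\eta/2$, uniformly in $x\le w-\eta$. Now take $\Lambda\ge\max\{\theta R+1,|s_w(w-\eta)|\}$ so large that replacing $p^w$ by $p^\Lambda$ changes the integral over $[-R,R]$ by at most $\eta/2$. Where $s_w(x)>\Lambda$, we use instead the trivial bound $\sigma^Y\le\theta R+1$. With probability tending to $1$, we obtain
\begin{equation}
\sigma^Y(x)\le s^\Lambda(x)+\theta\rho+2\eta\qquad\text{for all }t\le t_0,\ 0\le x\le w-\eta .
\label{eq:super}
\end{equation}

\emph{Step 4: Comparison.} Put
\[
Z_i(t)=X_i(t)-3\eta-\eta(t_0-t)-K_0\int_0^te\,dt',\qquad \W'=\{i\in\W:Z_i(0)\le0\}.
\]
Since $h\tq\le2H_0$ at time $0$, Proposition~\ref{prop:apriori}.i) gives $|\W\setminus\W'|\le\eta\nu$ with probability tending to $1$. We claim that
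\[
G(t):=\max_{i\in\W'}(Z_i(t)-Y_i(t))^+
\]
vanishes on $[0,t_0]$. Clearly $G(0)=0$. The martingales cancel in $Z_i-Y_i$, and reflection only decreases this difference. So $G$ is Lipschitz between transitions and has no upward jumps. It suffices to show that, when $G>0$, the drift of $Z_i$ is at most that of $Y_i$ for every maximizing index $i$.

For such an $i$ we have $Z_i>Y_i\ge0$, and hence $X_i\ge3\eta$. The drift of $Z_i$ is $b_i+\eta-K_0e$. There are two cases.

If $Y_i>w-\eta$, then $X_i\ge w+2\eta\ge H+\eta$. By \eqref{eq:U2}, the drift of $Z_i$ is at most $\eta-c_\eta/h$. For large $N$ this is less than $-\Lambda-R$, which is a lower bound for the drift of $Y_i$.

Suppose instead that $Y_i\le w-\eta$. By maximality of $i$, every $j\in\W'$ with $X_j\ge X_i$ has $Y_j\ge Y_i$. So $\sigma(X_i)\le\sigma^Y(Y_i)+\eta$. By \eqref{eq:U} and \eqref{eq:super}, the drift of $Z_i$ is at most
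\[
s^\Lambda(Y_i)+\theta\rho+5\eta-v_i=s^\Lambda(Y_i)+\rho-v_i,
\]
which is the drift of $Y_i$. This proves the claim.

It follows that $X_i(t_0)\le Y_i(t_0)+4\eta$ for all $i\in\W'$. By \eqref{eq:LLN}, uniformly in $x$,
\[
\nu^{-1}\#\{i:v_i\in B,\ X_i(t_0)>x\}\le\theta\int_B\Pb^w_{v-\rho}(x-4\eta)\,dv+3\eta .
\]
The function $\Pb_v^w(x)$ is uniformly continuous in $(w,v,x)$ when $w$ lies in a compact subset of $(0,\infty)$ and $v$ is bounded. Since $|H(t_0)-w|\le\eta$, letting $\eta\to0$ gives the upper bound in \eqref{eq:le1} at time $t_0$, and hence in stationarity.

\emph{Step 5: The lower bound.} Repeat Steps 3 and 4 with $(w-X_i,-v_i,-M_i)$ in place of $(X_i,v_i,M_i)$. The laws \eqref{eq:pv} are invariant under this reflection. Moreover,
\[
-\sigma(x+)=\nu^{-1}\big(\#\{j\in\W:X_j\le x\}-\#\{j\in\W:j>r\}\big)
\]
is the reflected version of $\sigma$. Now $Z_i>0$ implies $X_i\le w-3\eta\le H-\eta$, so \eqref{eq:L} takes the place of \eqref{eq:U}. Because $X_i\ge0$, we have $Z_i(0)\le0$ for every $i$, and the case $Z_i>w-\eta$ cannot occur. This gives the matching lower bound and completes the proof.

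\end{document}
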